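# Sensor Censoring That Minimizes the Reconstruction Error in Compressive Distributed Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract-*** **In the ternary censoring protocol of Wu, Yang and Wang, a sensor sends its compressed measurement, sends a one-bit message, or stays silent. Their rule minimizes a local miss probability, which they use as a substitute for the global reconstruction error. This paper minimizes the global error itself, under the same model and constraints, in the limit of large networks and small target error. With $\mu K\log(N/K)$ sensors, the least normalized mean square error over all admissible sensing matrices, censoring rules and decoders is $\frac{4}{3\sqrt\pi}(\mu\,\mathrm{SNR}\,J^*)^{-3/2}$ to leading order as $\mu\to\infty$, where $J^*$ is the largest admissible average Fisher information. We characterize the optimal rule for all parameters. When support overlaps are rare enough, or the SNR is high or low enough, it is exactly an asymmetric three-threshold rule. At equal communication cost per node, the detection-optimal rule can need more sensors by an unbounded factor. A nearly linear-time decoder attains the optimal constant. For almost every fixed $\mu$, we also obtain the exact limiting error of every rule that sometimes sends a real value.**

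# I. INTRODUCTION

*A. Overview*

Censoring saves energy in a wireless sensor network by letting nodes withhold their data from the fusion center (FC) [2]. Wu, Yang and Wang [1] brought it to compressive recovery of a sparse signal. Each node uses a sparse sensing vector and tests whether its support meets the signal support. Their main result [1, Thms. 3.1, 3.4, 3.5] is that two thresholds on the measurement amplitude minimize the miss probability of this test, given bounds on the false-alarm and censoring probabilities. They name the global reconstruction error as a natural criterion, but set it aside because its dependence on the decision regions appeared intractable.

Related work does not settle this design problem. The cooperative scheme of [3] again optimizes a local detection error. Censoring has been optimized for detecting a sparse signal [4] and for classical parameter estimation [5], and quantizers have been optimized numerically for message passing [6].

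For dense Gaussian matrices, Luneau, Barbier and Macris [7] found the limiting Bayes error of generalized linear models, assuming a finite signal alphabet and $K/N$ decaying more slowly than $N^{-1/9}$. Takeuchi [8] analyzed message passing with such matrices at sublinear sparsity. Support recovery limits are known for general channels [9] and for sparse matrices [10]. The model of [1] has Gaussian amplitudes, and each measurement meets only $O(1)$ of them on average. Its noiseless measurements are therefore compound Poisson in the limit, and the Gaussian-matrix formulas do not apply.

*B. Paper Contribution*

1. We show that one number $J(u)$ determines the small-error performance of a censoring rule $u$. The lower bound allows arbitrary sparse sign matrices and a different rule at each node (Theorem 3.1). A fast decoder matches it, constant included (Theorem 4.1).

2. We characterize the rule that is optimal for reconstruction under the constraints of [1] (Theorem 3.2), and determine its exact form on an open range of parameters (Theorem 3.3). The rule of [1] is not optimal there, and its loss is unbounded (Theorem 3.4).

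3. Without the small-error limit, we express the limiting minimum error in terms of the decision regions (Theorem 4.2).

Several ideas are borrowed. Fisher information is a classical criterion for quantizer design [11]. The centroid argument is Lloyd's [12], and the limiting design problem is a trimmed 2-means problem in the sense of [13]. Revealing part of the support and changing measure follows [9]. The posterior analysis adapts first-moment methods for planted models [14], [15] and Gallager's fractional moments [16].

Section II gives the model. Section III designs the censoring rule, and Section IV treats reconstruction. Section V evaluates the bounds numerically, and Section VI concludes. All proofs are in the Appendix.

# II. SYSTEM MODEL AND PROBLEM STATEMENT

In [1], node $i$ computes $\mathbf\Phi_i^T(\mathbf s+\mathbf v_i)$, where $\mathbf v_i\sim\mathcal N(\mathbf 0,\sigma_v^2\mathbf I_N)$ and $\mathbf\Phi_i$ has $K_c$ nonzero entries. The nonzero entries of $\mathbf s$ have variance $\sigma_s^2$. We measure all amplitudes in units of $\sqrt{K_c}\sigma_v$, so that

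$$z_i=\mathbf\Phi_i^T\mathbf s+w_i,\qquad w_i\overset{\rm iid}{\sim}\mathcal N(0,1),\qquad 1\le i\le M. \tag{2.1}$$

Put $\gamma=\sigma_s^2/(K_c\sigma_v^2)$, $\rho=K_c/N$ and $L=\log(N/K)$. The standard normal density and tail function are $\varphi$ and $Q$.

A *rule* $u$ is a triple of measurable functions $r_0,r_1,r_2:\mathbb R\to[0,1]$ with sum one. Its output $u(z)$ is the one-bit message $\mathsf m_0$, the value $z$, or silence $\mathsf m_2$, with respective probabilities $r_0(z),r_1(z),r_2(z)$. A deterministic rule is a partition $\mathbb R=\mathcal R_0\cup\mathcal R_1\cup\mathcal R_2$. Nodes randomize independently. The FC observes all $U_i=u_i(z_i)$ and forms an estimate $\hat{\mathbf s}$, whose error is

$$\mathrm{NMSE}=E\|\hat{\mathbf s}-\mathbf s\|^2/(K\gamma).$$

*Assumption 1:* The support $\mathcal T$ of $\mathbf s$ is a uniform $K$-subset of $\{1,\dots,N\}$. The nonzero entries are i.i.d. $\mathcal N(0,\gamma)$, and $\mathbf s$ is independent of the noise. □

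*Assumption 2:* Each $\mathbf\Phi_i$ has entries $\pm1$ on a support $\mathcal A_i$ of size $K_c$. The FC knows the sensing vectors and the rules. □

*Assumption 3:* As $N\to\infty$, $\gamma$ is fixed and

$$K\to\infty,\qquad N/K\to\infty,\qquad K\rho\to\lambda\in(0,\infty),\qquad M/(KL)\to\mu\in(0,\infty).\quad □$$

*Assumption 4 (used only where stated):* The $\mathbf\Phi_i$ are i.i.d. with uniform supports and signs, independently of the signal and noise. □

Assumptions 1, 2 and 4 describe the model of [1]. Assumption 3 holds fixed the mean overlap $\lambda$ and the SNR of [1], which tends to $\lambda\gamma$.

Let $S\sim\mathcal N(0,\gamma)$, and let $X$ be the sum of a Poisson$(\lambda)$ number of independent copies of $S$. With an independent $W\sim\mathcal N(0,1)$, set $Z=X+W$, $\pi_0=e^{-\lambda}$ and $\pi_1=1-\pi_0$. The false-alarm and censoring probabilities are

$$P_F(u)=E\,r_1(W),\qquad P_C(u)=E\,r_2(Z). \tag{2.2}$$

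Fix $\alpha\in(0,1]$ and $\beta\in(0,1)$. A network is *admissible* if $P_F(u_i)\le\beta$ for all $i$ and $\max_iP_C(u_i)\le\alpha+o(1)$.

*Remarks:*

(i) The overlap $|\mathcal T\cap\mathcal A_i|$ is hypergeometric. Hence the law of $\mathbf\Phi_i^T\mathbf s$ does not depend on $\mathbf\Phi_i$, and it tends to that of $X$ in total variation. Every network obeying the finite-$N$ constraints of [1] is thus admissible.

(ii) Since $\|\mathbf s\|^2/(K\gamma)$ concentrates at one, projecting $\hat{\mathbf s}$ onto the ball of squared radius $2\gamma K$ raises the NMSE by at most $o(1)$. For the same reason, our limits also hold for the error $E\{\|\hat{\mathbf s}-\mathbf s\|^2/\|\mathbf s\|^2\}$ used in [1]. □

# III. PROPOSED CENSORING SCHEME

Section III-A reduces the global problem to a scalar one. Sections III-B and III-C describe its solution, and Section III-D compares rules of equal cost.

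*A. Design Criterion and Problem Formulation*

Define the score, the Fisher information at $y$, and its average by

$$g(U,y)=E[W\mid u(y+W)=U],\qquad j_u(y)=E\,g(u(y+W),y)^2,\qquad J(u)=E\,j_u(X). \tag{3.1}$$

By the variance decomposition of $W$,

$$1-j_u(y)=\sum_{a\in\{0,2\}}\min_c\int(z-c)^2\varphi(z-y)r_a(z)\,dz. \tag{3.2}$$

The minimizer is the centroid $c_a(y)=E[y+W\mid u(y+W)=\mathsf m_a]$. We set $c_a=0$ if $\mathsf m_a$ is never used. Finally, put

$$\mathcal E(\mu,J)=\frac{4}{3\sqrt\pi}\,(\mu\lambda\gamma J)^{-3/2}. \tag{3.3}$$

***Theorem 3.1:*** For $\bar J,\eta>0$ there is $\mu_0=\mu_0(\lambda,\gamma,\bar J,\eta)$ such that the following holds for $\mu\ge\mu_0$. Take any sequence of sensing matrices and any rules with $\limsup M^{-1}\sum_iJ(u_i)\le\bar J$. The rules may depend on $N$ and on the matrix. Then every estimator satisfies

$$\liminf_{N\to\infty}\mathrm{NMSE}\ge(1-\eta)\,\mathcal E(\mu,\bar J).$$

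*[Proof]:* See Appendix B. □

Theorem 4.1 will show that the bound is attained. The number of sensors needed for a small target error is therefore proportional to $1/J(u)$, to leading order. This leads to the problem

$$(P)\qquad \text{maximize } J(u)\quad\text{subject to}\quad P_C(u)\le\alpha,\quad P_F(u)\le\beta,$$

whose value we call $J^*$.

*B. Optimal Censoring Rule*

Let $\kappa=Ee^{-X^2/2}$, and write $\tilde Ef(X)=E[f(X)e^{-X^2/2}]/\kappa$ for expectation given $Z=0$.

***Theorem 3.2:***

(i) Problem $(P)$ has a deterministic solution $u^*$, and $P_F(u^*)=\beta$.

(ii) For every $\eta>0$ and all large $\mu$, every admissible network and estimator have $\liminf\mathrm{NMSE}\ge(1-\eta)\mathcal E(\mu,J^*)$. Under Assumption 4, using $u^*$ at all nodes achieves $\limsup\mathrm{NMSE}\le(1+\eta)\mathcal E(\mu,J^*)$.

(iii) For every deterministic solution, with centroids $c_0,c_2$, there are $\nu_1,\nu_2\ge0$ such that almost every $z$ lies in a region $\mathcal R_a$ of least cost $\Delta_a(z)$, where

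$$\Delta_0(z)=\tilde E[(z-c_0(X))^2e^{zX}],\quad \Delta_1(z)=\nu_1,\quad \Delta_2(z)=\tilde E[\{(z-c_2(X))^2+\nu_2\}e^{zX}]. \tag{3.4}$$

*[Proof]:* See Appendix C. □

Condition (iii) is necessary, and it is implicit because the centroids depend on the rule. It can be solved when

$$\chi\triangleq\tilde EX^2=\frac{\sum_{n\ge1}\frac{\lambda^n}{n!}\,n\gamma(1+n\gamma)^{-3/2}}{\sum_{n\ge0}\frac{\lambda^n}{n!}(1+n\gamma)^{-1/2}}\le\min\Big\{\lambda\gamma,\ \frac{e^\lambda-1}{\sqrt{1+\gamma}}\Big\} \tag{3.5}$$

is small. The first bound in (3.5) follows by shifting the summation index, and the second because the denominator is at least one. Thus $\chi$ is small for small $\lambda$ at every SNR, and for every $\lambda$ at high or low SNR.

For $t_1<t_2<t_3$, define the *three-threshold rule*

$$u_{t_1,t_2,t_3}(z)=\begin{cases}\text{silence},& t_1<z\le t_2;\\ \text{one-bit message},& t_2<z<t_3;\\ z,&\text{otherwise.}\end{cases} \tag{3.6}$$

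Let $\tau=Q^{-1}(\beta/2)$. We call $u^{\rm sg}=u_{-\tau,0,\tau}$ the *sign rule*. Its censoring probability is $\alpha_0=\frac12\Pr\{|Z|<\tau\}\le(1-\beta)/2$.

***Theorem 3.3:*** There is $\chi_0(\alpha,\beta)>0$ with the following property. If $\chi\le\chi_0$, then up to null sets and the reflection $z\mapsto-z$, every deterministic solution of $(P)$ is

(i) the sign rule, if $\alpha\ge\alpha_0$;

(ii) a three-threshold rule with $Q(-t_1)+Q(t_3)=\beta$ and $\Pr\{t_1<Z\le t_2\}=\alpha$, if $\alpha<\alpha_0$.

*[Proof]:* See Appendix D. □

*C. Implementation of the Optimal Censoring Scheme*

In case (i) the rule depends only on $\beta$ and the noise level. In case (ii), a choice of $t_1$ gives $t_3=Q^{-1}(\beta-Q(-t_1))$, and $t_2$ follows by bisection. What remains is a one-dimensional maximization of $J$ over $t_1$.

*D. Issues of Communication Cost*

The expected cost per node in [1] is $C_0\Pr\{Z\in\mathcal R_0\}+C_1\Pr\{Z\in\mathcal R_1\}$. The sign rule may send more one-bit messages than the rule of [1], so we also compare at equal cost.

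Suppose $\alpha<2\alpha_0$. The Neyman–Pearson type rule $u^{\rm NP}$ of [1] sends $z$ if $|z|>\tau$, sends $\mathsf m_0$ if $|z|<\tau_1$, and is otherwise silent, where $\tau_1$ makes $P_C=\alpha$. Let $u^{\rm eq}=u_{-\tau,t,\tau}$, where $t$ makes $P_C=\alpha$. These two rules have the same $P_F$, the same $P_C$, and the same cost for all $C_0,C_1$. Put

$$j_0=\beta+2\tau\varphi(\tau),\qquad \zeta=\frac{2\tau}{\sqrt{2\pi\gamma}},\qquad \Gamma(t)=\frac{(1-\beta)(\varphi(t)-\varphi(\tau))^2}{\Pr\{-\tau<W<t\}\Pr\{t<W<\tau\}}.$$

***Theorem 3.4:*** For all $\lambda,\gamma$ and all $t\in(-\tau,\tau)$,

$$J(u^{\rm NP})\le\pi_0j_0+\pi_1,\qquad J(u_{-\tau,t,\tau})\ge\pi_0(j_0+\Gamma(t))+\pi_1(1-\zeta)_+, \tag{3.7}$$

$$J^*\le\pi_0(j_0+\Gamma(0))+\pi_1\le J(u^{\rm sg})+\pi_1\zeta. \tag{3.8}$$

For fixed $\alpha<1$, the ratio $J(u^{\rm eq})/J(u^{\rm NP})$ tends to infinity as $\lambda,\beta\to0$, uniformly in $\gamma$.

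*[Proof]:* See Appendix E. □

The gap has a simple cause. The error is dominated by small entries of $\mathbf s$. When such an entry is the only one that a node sees, it changes the probability of a symmetric region only at second order. Both discrete messages of $u^{\rm NP}$ have symmetric regions. By Theorem 3.1, no decoder can make up this loss.

# IV. SIGNAL RECONSTRUCTION

In this section Assumption 4 holds, and all nodes use one fixed rule $u$ with $P_F(u)>0$. In particular $J=J(u)>0$.

*A. Signal Model*

Fix a small $\delta>0$. Let $\mathcal M_1$ consist of $\lfloor\delta M\rfloor$ nodes and $\mathcal M_2$ of the rest. Among the nodes of $\mathcal M_1$ with $\Phi_{ik}=1$, let $\hat F_k(t)$ be the fraction that sent a real value at most $t$. Set $\hat F_k=0$ if there are no such nodes. When $s_k=x$, the limiting counterpart of $\hat F_k$ is

$$F_x(t)=E[r_1(x+Z);\ x+Z\le t].$$

For $\varepsilon>0$, let

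$$h_\varepsilon=\inf\{\|F_x-F_{x'}\|_\infty:\ |x|\le1/\varepsilon,\ |x-x'|\ge\varepsilon\}.$$

Appendix F shows that $h_\varepsilon>0$. Fix a finite grid in $[-1/\varepsilon,1/\varepsilon]$ whose functions $F_x$ form an $h_\varepsilon/4$-net of $\{F_x:|x|\le1/\varepsilon\}$. The *$\varepsilon$-fit* of coordinate $k$ is the grid point minimizing $\|\hat F_k-F_x\|_\infty$.

*B. Proposed Signal Reconstruction Scheme*

Let $\bar g$ be the score $g$ clipped to $[-A,A]$, and let $d=\rho|\mathcal M_2|$.

1. *Find the large entries.* Set $\mathcal S_1=\{k:\|\hat F_k-F_0\|_\infty>h_\varepsilon/2\}$. Let $\tilde{\mathbf s}$ equal the $\varepsilon$-fit on $\mathcal S_1$ and zero elsewhere.

2. *Find the small entries.* For $k\notin\mathcal S_1$, compute $T_k=\sum_{i\in\mathcal M_2}\Phi_{ik}\,\bar g(U_i,\mathbf\Phi_i^T\tilde{\mathbf s})$. Let $\mathcal S_2$ contain those $k$ with $|T_k|>(1+\delta)\sqrt{2dJL}$.

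3. *Estimate the amplitudes.* Output the $(1/\mu)$-fit on $\mathcal S_1\cup\mathcal S_2$ and zero elsewhere. If $|\mathcal S_1\cup\mathcal S_2|>2K$, output $\mathbf 0$ instead.

For fixed parameters, this takes $O(MK_c\log M)$ arithmetic operations and evaluations of the scalar functions $F_x$ and $g$. The sensing matrix itself has $MK_c$ nonzero entries.

*C. Performance Guarantees*

***Theorem 4.1:*** For every $\eta>0$ there are $\delta,A,\varepsilon,\mu_0$ such that, for $\mu\ge\mu_0$, this scheme satisfies

$$\limsup_{N\to\infty}\mathrm{NMSE}\le(1+\eta)\,\mathcal E(\mu,J(u)).$$

*[Proof]:* See Appendix F. □

The optimal error can also be found when $\mu$ is not large. Let $b:\mathbb R\to[0,1]$ be even and measurable. Keep each summand of $X$ independently, with probability $b(x)$ if its value is $x$, and let $X_b$ be the sum of those kept. With mutual information in nats, define

$$\psi(b)=E\,b(S)+\mu I(b),\qquad I(b)=I(X;u(Z)\mid X_b). \tag{4.1}$$

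***Theorem 4.2:*** The functional $\psi$ has a minimizer $b^*$. For all $\mu$ outside a countable set, it is unique up to null sets. Whenever it is unique,

$$\lim_{N\to\infty}\ \min_{\hat{\mathbf s}}\ \mathrm{NMSE}=1-E[S^2b^*(S)]/\gamma. \tag{4.2}$$

*[Proof]:* See Appendix G. □

# V. NUMERICAL RESULTS

The first experiment of [1] has $N=500$, $K=5$, $K_c=20$, $\alpha=0.5$, $\beta=0.075$ and an SNR of 9 dB. We evaluate our limiting bounds at the corresponding values $\lambda=0.2$ and $\gamma\approx39.7$. These are evaluations of formulas, not simulations at $K=5$.

Here $\tau\approx1.780$, $j_0\approx0.366$, $\zeta\approx0.225$ and $\Gamma(0)\approx0.435$. For $u^{\rm eq}$, the mass $a=\Pr\{-\tau<W<t\}$ satisfies $\pi_0a\le\alpha\le\pi_0a+\pi_1\zeta$, so $0.56\le a\le0.611$. On this range $\Gamma(t)\ge0.40$. Theorem 3.4 gives the following table.

| Rule | $J$ | Sensors needed, relative to no censoring |
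|---|---|---|
| Rule of [1] | $\le0.482$ | $\ge2.07$ |
| Equal-cost rule $u^{\rm eq}$ | $\ge0.76$ | $\le1.32$ |
| Sign rule | $\ge0.796$ | $\le1.26$ |
| Any feasible rule | $\le0.838$ | $\ge1.19$ |

At small target error, the rule of [1] with its best decoder needs at least $1.57$ times the sensors, and hence the total energy, of $u^{\rm eq}$. At equal network size the NMSE gap is at least $2.9$ dB. The sign rule is within 6% of the optimal network size.

# VI. CONCLUSIONS

Under the constraints of [1], the censoring rule that minimizes the reconstruction error to leading order is the one that maximizes $J$. For small $\chi$ it is exactly a three-threshold rule, and a fast decoder attains its error.

The results have two limits. First, optimality is proved with $N\to\infty$ followed by $\mu\to\infty$. At fixed $\mu$, Theorem 4.2 gives the objective, but we have not minimized it over rules. Second, $\chi_0$ is not explicit. For general parameters we have the characterization (3.4) and the explicit bounds (3.7)–(3.8), but no closed form.

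# APPENDIX

Throughout, $C$ denotes a constant that may change from line to line, and "w.h.p." means with probability tending to one.

*A. Two Lemmas*

***Lemma A.1:*** Let $a\in\{0,2\}$ and $p_a=Er_a(W)>0$. Then

$$Er_a(y+W)\ge p_a^2e^{-y^2},\qquad E[W^2\mid u(y+W)=\mathsf m_a]\le4y^2+4\log(\sqrt2/p_a^2).$$

Hence $|c_a(y)|\le C(1+|y|)$ and $|c_a'(y)|\le C(1+y^2)$, where $C$ depends only on a lower bound for $p_a$.

*[Proof]:* Apply Cauchy–Schwarz to $p_a=E[r_a(y+W)e^{-yW-y^2/2}]$ for the first bound. The second follows from the first, Jensen's inequality and $Ee^{W^2/4}=\sqrt2$. Finally, $c_a'(y)$ is the conditional variance of $W$. □

***Lemma A.2:*** Let Assumption 4 hold. Attach vectors $\mathbf a_k\in\mathbb R^m$ to at most $2K$ coordinates, and suppose that $K^{-1}\sum_k\delta_{\mathbf a_k}$ converges weakly to $\nu$. Then $\sum_k\Phi_{1k}\mathbf a_k$ converges in law to a compound Poisson vector with jump intensity $\lambda\nu$ and an independent uniform sign on each jump. Also, $E(\mathbf\Phi_1^T\mathbf v)^2=\rho\|\mathbf v\|^2$ for every $\mathbf v$.

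*[Proof]:* The number of these coordinates in $\mathcal A_1$ is hypergeometric. Since $K_c\to\infty$, its factorial moments tend to those of a Poisson variable with mean $\lambda\nu(\mathbb R^m)$. Given this number, the coordinates form a uniform sample with independent signs. The variance identity follows from the independence of the signs. □

*B. Proof of Theorem 3.1*

*Step 1: one node.* For $|x|\le1$, the likelihood ratio of $u(y+x+W)$ to $u(y+W)$ is $\Lambda=E[e^{xW-x^2/2}\mid u(y+W)]$. Conditional expectation contracts $L^p$ norms. So, uniformly in $u$ and $y$,

$$\|\Lambda-1-xg\|_2\le Cx^2,\qquad \|\Lambda-1\|_3\le C|x|,\qquad E(\Lambda-1)^2\le e^{x^2}-1\le2x^2.$$

For $t>0$ we have $t\log t-t+1\le\frac12(t-1)^2+\frac12|t-1|^3$ and $t\log^2t\le(t-1)^2$. Hence, with an absolute constant $C'$,

$$E\Lambda\log\Lambda\le\tfrac12x^2j_u(y)+C'|x|^3,\qquad E\Lambda\log^2\Lambda\le2x^2. \tag{B.1}$$

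*Step 2: one entry.* By Remark (ii), assume $\|\hat{\mathbf s}\|^2\le2\gamma K$. Choose $k$ uniformly from $\mathcal T$ and write $\mathbf s=\mathbf s^-+S\mathbf e_k$. Then $S$ is independent of $(\mathbf s^-,k)$, and given $\mathbf s^-$ the index $k$ is uniform outside its support. Also $\mathrm{NMSE}\ge E(\hat s_k-S)^2/\gamma$.

Fix $\xi>0$. Put $x_0=\min\{1,\xi/(2C')\}$, $\delta=L^{-1/4}$, and

$$R=\frac1L\sum_{i:\,k\in\mathcal A_i}\big(j_{u_i}(\mathbf\Phi_i^T\mathbf s^-)+\xi\big),\qquad t^2=\frac{2(1-2\delta)}{R+2/x_0^2}.$$

Let $P^-$ be the law under which $(\mathbf s^-,k,S)$ is unchanged but the messages are generated from $\mathbf s^-$. Condition on $(\mathbf s^-,k,S)$ with $|S|\le t$, and note that $t\le x_0$. By (B.1), the log-likelihood ratio of the true law to $P^-$ has, under the true law, mean at most $S^2RL/2\le(1-2\delta)L$ and variance at most $2S^2RL/\xi\le4L/\xi$. It therefore exceeds $(1-\delta)L$ with probability at most $4/(\xi\sqrt L)$.

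Under $P^-$, the index $k$ is independent of $\hat{\mathbf s}$ given $\mathbf s^-$. At most $2\gamma K/\delta^2$ entries of $\hat{\mathbf s}$ exceed $\delta$ in modulus. Changing measure gives

$$\Pr\{|S|\le t,\ |\hat s_k|>\delta\}\le\frac4{\xi\sqrt L}+e^{(1-\delta)L}\frac{2\gamma K}{\delta^2(N-K)}\to0.$$

Since $t$ is independent of $S$,

$$E(\hat s_k-S)^2\ge E[S^2;|S|\le t]-o(1)\ge\frac{2e^{-x_0^2/(2\gamma)}}{3\sqrt{2\pi\gamma}}\,Et^3-o(1).$$

*Step 3: averaging.* We have $\Pr\{k\in\mathcal A_i\mid\mathbf s^-\}\le K_c/(N-K)$, and Remark (i) applies to $\mathbf s^-$ as well. Thus $\limsup ER\le\mu\lambda(\bar J+\xi)$. As $t^3$ is convex in $R$, Jensen's inequality gives

$$\liminf\mathrm{NMSE}\ge\frac{4e^{-x_0^2/(2\gamma)}}{3\sqrt\pi}\Big[\gamma\big(\mu\lambda(\bar J+\xi)+2/x_0^2\big)\Big]^{-3/2}.$$

Take $\xi$ small and then $\mu$ large. □

*C. Proof of Theorem 3.2*

The rules form a convex, weak-* compact, metrizable subset of $L^\infty(\mathbb R)^3$, on which $P_F$ and $P_C$ are continuous and affine. With $0/0=0$,

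$$j_u(y)=E[W^2r_1(y+W)]+\sum_{a\in\{0,2\}}\frac{(E[Wr_a(y+W)])^2}{Er_a(y+W)}. \tag{C.1}$$

Each expectation is jointly continuous in $(u,y)$, and each ratio is at most $(3Er_a(y+W))^{1/2}$. So $j_u(y)$ is jointly continuous, and $J$ is continuous by dominated convergence. By (3.2), $J$ is convex.

(i) Bauer's maximum principle gives a maximizer that is an extreme point of the feasible set. Suppose it is not deterministic. Then two of the $r_a$ are bounded away from zero on a set of positive measure. Take a small nonzero bounded function $f$, supported there and orthogonal to the densities of $W$ and $Z$. Moving $\pm f$ between the two components preserves feasibility, which contradicts extremality.

If a maximizer had $P_F<\beta$, we could multiply $r_0$ and $r_2$ by a factor slightly below one and enlarge $r_1$ accordingly. This multiplies both $P_C$ and $1-J>0$ by that factor, a contradiction.

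(ii) By compactness, an admissible network has $\limsup\max_iJ(u_i)\le J^*$. Apply Theorems 3.1 and 4.1.

(iii) Let $u$ be a maximizer. Put $e_a(z)=\tilde E[(z-c_a(X))^2e^{zX}]$ and $\ell(z)=\tilde Ee^{zX}$. By Lemma A.1, $e_a\varphi$ is integrable. Since $\varphi(z-y)=\varphi(z)e^{zy-y^2/2}$, (3.2) shows that every rule $u'$ satisfies

$$1-J(u')\le\kappa\int(e_0r_0'+e_2r_2')\varphi,\qquad P_C(u')=\kappa\int\ell\,r_2'\varphi.$$

The inequality is an equality at $u'=u$. So $u$ minimizes its linear right side over the feasible set. The rule $r_0\equiv1$ meets both constraints strictly. Lagrange duality therefore gives $\nu_1,\nu_2\ge0$ such that $u$ minimizes $\int\sum_a\Delta_ar'_a\varphi$ over all rules. This forces pointwise minimization almost everywhere. □

*D. Proof of Theorem 3.3*

Take any sequence of parameters with $\chi_n\to0$, and deterministic maximizers $u_n$. It suffices to prove the conclusion along a subsequence. The case $X\equiv0$ is allowed, both here and in parts (i) and (iii) of Appendix C.

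Under $\tilde E$, the variable $X$ is a mixture of centered Gaussians of variance below one. By Cauchy–Schwarz,

$$\tilde E[|X|e^{A|X|}]\to0\quad\text{for every }A. \tag{D.1}$$

The rule $u_n$ minimizes, over the feasible set,

$$G_n(u)=\frac{1-J(u)}\kappa=\tilde E\sum_{a\in\{0,2\}}\min_c\int(z-c)^2e^{zX}\varphi(z)r_a(z)\,dz.$$

Put $G(u)=1-j_u(0)$. Pass to a subsequence with a weak-* limit $u_n\to u_\infty$.

*Step 1: the limit uses both discrete messages.* Let $V_1=E[W^2;|W|<\tau]$. The rule $u_{-\tau,t,\tau}$ with $t=-\tau+\min\{\alpha,\tau\}$ is always feasible, because the density of $Z$ is below one. For this rule $G_n\to G<V_1$. Also $G_n(u_n)\ge\tilde E[1-j_{u_n}(X)]\to G(u_\infty)$ by joint continuity. Hence $G(u_\infty)<V_1$.

For $u_\infty$, the measure $(r_0+r_2)\varphi$ has mass $1-\beta$. It gives $\{z:|z-c|>x\}$ mass at least $1-\beta-\Pr\{|W|\le x\}$. Integrating against $2x\,dx$ on $[0,\tau]$ gives $\int(z-c)^2(r_0+r_2)\varphi\ge V_1$ for every $c$. Therefore both messages of $u_\infty$ have positive mass, and their centroids $m_0,m_2$ at $y=0$ differ. After a reflection, $m_2<m_0$.

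*Step 2: the regions are adjacent intervals.* Lemma A.1 now holds uniformly for large $n$, and $c_a(0)\to m_a$. With (D.1), this gives $e_a(z)\to(z-m_a)^2$ and $\ell\to1$ in $C^2$ on compact sets. By symmetry of $X$ we have $\ell\ge1$, and the event $\{|X|\le1,\ zX\ge0\}$ has tilted probability at least $1/3$ for large $n$. Thus

$$e_a(z)\ge\tfrac13(|z|-C)_+^2\quad\text{for all }z.$$

The region $\mathcal R_1$ has normal mass $\beta$, so it meets $[-\tau-1,\tau+1]$ in positive measure. There $\nu_1\le e_0$, so $\nu_1$ is bounded. On $\mathcal R_2$ we have $\nu_2\le\Delta_2\le\nu_1$, so $\nu_2$ is bounded too.

Consequently $\Delta_0,\Delta_2>\nu_1$ outside a fixed compact interval. On that interval, uniformly,

$$\Delta_0''\to2,\qquad\Delta_2''\to2,\qquad(\Delta_0-\Delta_2)'\to2(m_2-m_0)<0.$$

By Theorem 3.2(iii), $\mathcal R_2$ and $\mathcal R_0$ are uniformly bounded intervals for large $n$, with $\mathcal R_2$ on the left.

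Suppose they are not adjacent for infinitely many $n$. Then $\Delta_a=\nu_1$ at both ends of $\mathcal R_a$, for $a=0,2$. The limiting interval is therefore $[m_a-h,m_a+h]$ for some $h>0$. Its centroid is $m_a$, so

$$\int_0^hx\{\varphi(m_a+x)-\varphi(m_a-x)\}\,dx=0.$$

This forces $m_0=m_2=0$, a contradiction. So $u_n$ is a three-threshold rule for large $n$.

*Step 3: strict convexity.* Describe a three-threshold rule with $P_F=\beta$ by $p=Q(-t_1)$ and $p'=Q(-t_2)$. These range over the convex set

$$\Omega=\{0<p<\beta,\ p<p'<p+1-\beta\},$$

and $u_n$ converges to a point of $\Omega$. Let $q$ be the normal quantile function, and let $V(p,h)=\min_c\int_p^{p+h}(q(x)-c)^2dx$. Then

$$G=V(p,p'-p)+V(p',p+1-\beta-p').$$

Put $\omega=\varphi\circ q=1/q'$, so that $\omega''=-1/\omega<0$. The covariance formula for a function of a uniform variable gives

$$V(p,h)=\int_0^1\!\!\int_0^1\big(\min\{x,x'\}-xx'\big)\frac{h^3}{\omega(p+xh)\,\omega(p+x'h)}\,dx\,dx'.$$

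The function $h^3/(ab)$ is convex on the positive orthant, being the perspective of $1/(ab)$. Its derivatives in $a$ and $b$ are negative. So the second derivative of the integrand in a direction $(\dot p,\dot h)\ne0$ is at least a positive multiple of $(\dot p+x\dot h)^2$. Hence $V$, and with it $G$, has a positive definite Hessian.

On a compact subset of $\Omega$, the expression inside $\tilde E$ in $G_n$ is smooth. It and its first two derivatives in $(p,p')$ differ from their values at $X=0$ by at most $C|X|e^{C|X|}$. By (D.1), $G_n\to G$ in $C^2$ there.

Reflecting $z$ and exchanging the two messages shows that $G_n(p,p')=G_n(\beta-p,1-p')$. So the sign rule $(\beta/2,1/2)$ is a critical point of $G_n$. For large $n$, it follows that $G_n$ decreases strictly along the segment from $u_n$ to the sign rule, unless the two coincide.

Thus $u_n=u^{\rm sg}$ if the sign rule is feasible. The same holds if $P_C(u_n)<\alpha$, since the start of the segment is then feasible. The latter is impossible when $\alpha<\alpha_0$. This proves (i) and (ii). □

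*E. Proof of Theorem 3.4*

We have $J(u)=\pi_0j_u(0)+\pi_1E[j_u(X)\mid X\ne0]$ and $0\le j_u\le1$. By (C.1), $j_u(0)$ equals $j_0$ for $u^{\rm NP}$ and $j_0+\Gamma(t)$ for $u_{-\tau,t,\tau}$.

For the latter rule, taking $c=y$ in (3.2) gives $1-j_u(y)\le E[W^2;|y+W|<\tau]$. Given $X\ne0$, the density of $X$ is at most $(2\pi\gamma)^{-1/2}$. Hence $E[1-j_u(X)\mid X\neq0]\le\zeta$, which proves (3.7).

Appendix D with $X\equiv0$ and $\alpha=1$ shows that $j_u(0)\le j_0+\Gamma(0)$ whenever $P_F(u)\le\beta$. This proves (3.8).

Now let $\lambda,\beta\to0$. Then $J(u^{\rm NP})\to0$. The laws of $Z$ and $W$ are within $\pi_1$ in total variation, so the middle threshold of $u^{\rm eq}$ tends to $-Q^{-1}(\alpha)$. Thus $\Gamma(t)\to\varphi(Q^{-1}(\alpha))^2/(\alpha(1-\alpha))>0$, uniformly in $\gamma$. □

*F. Proof of Theorem 4.1*

*Step 1: $h_\varepsilon>0$.* The map $x\mapsto F_x$ is continuous in the supremum norm. If $F_x=F_{x'}$, the densities of $x+Z$ and $x'+Z$ agree on a set of positive measure. They are real analytic, so $x=x'$.

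Fix a bounded interval on which $\int r_1>0$. The increment of $F_{x'}$ over it tends to zero as $|x'|\to\infty$, while that of $F_x$ is bounded below for $|x|\le1/\varepsilon$. Compactness gives $h_\varepsilon>0$.

*Step 2: the large entries.* The output always has squared norm at most $2K\mu^2$, so events of vanishing probability do not affect the limiting NMSE. We may therefore condition on signals whose nonzero entries have empirical law converging to $\mathcal N(0,\gamma)$, together with second moments.

Call $k$ *$\varepsilon$-good* if $\|\hat F_k-F_{s_k}\|_\infty\le h_\varepsilon/4$. For such $k$, the definitions give three facts:

- if $s_k=0$, then $k\notin\mathcal S_1$;
- if $|s_k|\ge\varepsilon$, then $k\in\mathcal S_1$;
- if $|s_k|\le1/\varepsilon$, the $\varepsilon$-fit is within $\varepsilon$ of $s_k$.

Given $\Phi_{ik}=1$, the rest of the row is uniform with $K_c-1$ nonzero entries. By Lemma A.2 and Gaussian smoothing, $z_i-s_k$ then tends to $Z$ in total variation, uniformly in $k$. The number $n$ of nodes entering $\hat F_k$ is binomial with mean $\sim\delta\mu\lambda L/2$.

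An empirical distribution function of $n$ samples deviates by more than $x$ with probability at most $2e^{-2nx^2}$ [17]. Apply this with the discrete messages placed at $+\infty$, and average over $n$. For large $N$,

$$\Pr\{k\text{ is not }\varepsilon\text{-good}\}\le2e^{-c(\varepsilon)\delta\mu\lambda L},\qquad c(\varepsilon)>0. \tag{F.1}$$

For large $\mu$ this is at most $2e^{-2L}$, so w.h.p. only $o(K)$ of the $N$ coordinates are not good. On that event,

$$\|\tilde{\mathbf s}-\mathbf s\|^2/K\le\varepsilon^2+4E[S^2;|S|>1/\varepsilon]+o(1)\le C\varepsilon^2,$$

where $C$ depends only on $\gamma$.

*Step 3: the small entries.* Condition on such an outcome of $\mathcal M_1$, and let $k\notin\mathcal S_1$. For $i\in\mathcal M_2$, given $k\in\mathcal A_i$, put

$$Y=\sum_{l\ne k}\Phi_{il}s_l,\qquad \tilde Y=\sum_{l\ne k}\Phi_{il}\tilde s_l,\qquad H=\bar g(u(Y+W),\tilde Y).$$

The sign $\Phi_{ik}$ is independent of $(Y,\tilde Y)$. Uniformly in $k$, $Y$ tends to $X$ in law and $E(Y-\tilde Y)^2\le C\varepsilon^2$. The function $\bar g$ is bounded and continuous, and $E[g(u(Z),X)W]=J$. Choosing $A$ large and then $\varepsilon$ small, both independently of $\mu$, we get for large $N$

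$$E[HW]\ge(1-\delta/2)J,\qquad EH^2\le(1+\delta/2)J.$$

Let $\theta=\sqrt{2L/(dJ)}$. It tends to $\theta_0=[2/((1-\delta)\mu\lambda J)]^{1/2}$. If $s_k=0$ and $\mu$ is large, then

$$\log Ee^{\pm\theta T_k}\le d\,E[\cosh(\theta H)-1]\le\tfrac12d\theta^2\cosh(\theta A)\,EH^2\le(1+\delta)L.$$

Hence $\Pr\{k\in\mathcal S_2\}\le2e^{-(1+\delta)L}$, and the expected number of such false selections is $o(K)$.

If $0<|s_k|<\varepsilon$, a Gaussian change of measure gives

$$ET_k=d\,E[He^{-s_k^2/2}\sinh(s_kW)]=d\,s_k\big(E[HW]+O(A\varepsilon^2)\big).$$

So $|ET_k|\ge(1-\delta)dJ|s_k|$, provided $\varepsilon$ was chosen small enough. Also $\operatorname{Var}T_k\le dA^2$. The selection threshold is $(1+\delta)dJ\theta$. By Chebyshev's inequality, such an entry with $|s_k|\ge\frac{1+2\delta}{1-\delta}\theta$ is missed with probability $O(1/L)$.

*Step 4: the error.* By (F.1) with $\varepsilon=1/\mu$, w.h.p. only $o(K)$ coordinates of $\mathcal T$ are not $(1/\mu)$-good. Any $o(K)$ exceptional coordinates contribute $o(K)$ to the squared error, because the fits are bounded and the $s_k^2$ are uniformly integrable. Therefore

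$$\limsup\mathrm{NMSE}\le\frac1\gamma E\Big[S^2;|S|\le\tfrac{1+2\delta}{1-\delta}\theta_0\Big]+\frac C{\mu^2}\le(1+O(\delta))\,\mathcal E(\mu,J)+\frac C{\mu^2}.$$

Take $\delta$ small and $\mu_0$ large. □

*G. Proof of Theorem 4.2*

Let $f(\cdot|y)$ be the density of $u(y+W)$ with respect to $r_1(z)dz$ plus counting measure on the discrete messages in use. Thus $f(z|y)=\varphi(z-y)$ for real $z$. Put $f_b(U|y)=Ef(U|y+X-X_b)$. Both functions are continuous. By Lemma A.1 and Jensen's inequality,

$$|\log f(U|y)|+|\log f_b(U|y)|\le C(1+U^2+y^2), \tag{G.1}$$

where $U^2=0$ for a discrete message. Let $\mathcal F(\mathbf v)=\prod_if(U_i|\mathbf\Phi_i^T\mathbf v)$, and define $\mathcal F_b$ likewise. Let $\mathcal Z$ be the prior average of $\mathcal F$, which is the density of the messages given the matrix. Put $\psi^*=\inf\psi$.

Write $[\mathbf v]$ for $\mathbf v$ with each nonzero entry rounded to the nearest point of $L^{-1}(\mathbb Z+\frac12)$. Let $\mathcal V$ be the set of rounded vectors with at most $K$ nonzero entries and squared norm at most $2\gamma K$. Their amplitude lists, multiplied by $2L$, are integer vectors of $\ell_1$ norm $O(KL)$, so there are $e^{O(K\log L)}$ such lists. Also $\binom Nn\le e^{nL+K}$.

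*Step 1: a lower bound on $\mathcal Z$.* Fix $b$. Each $\mathcal F_b(\mathbf v)$ is a probability density for the messages, so

$$E\sum_{\mathbf v\in\mathcal V}e^{-\|\mathbf v\|_0L}\mathcal F_b(\mathbf v)/\mathcal Z\le e^{O(K\log L)}.$$

By Markov's inequality, w.h.p. $\mathcal Z\ge\mathcal F_b(\mathbf v)e^{-\|\mathbf v\|_0L-o(KL)}$ for all $\mathbf v\in\mathcal V$.

Form $B\subseteq\mathcal T$ by keeping each $k$ with probability $b(s_k)$, and take $\mathbf v=[\mathbf s_B]$. Then $|B|/K\to Eb(S)$ in probability. Given $(\mathbf s,B)$, the $M$ terms of $\log(\mathcal F(\mathbf s)/\mathcal F_b(\mathbf v))$ are i.i.d. By Lemma A.2, $(\mathbf\Phi_i^T\mathbf s,\mathbf\Phi_i^T\mathbf v)$ tends to $(X,X_b)$ in law and in second moments. By (G.1) the terms are uniformly integrable, so their average tends to $I(b)$ in probability. Since $b$ was arbitrary, w.h.p.

$$\mathcal Z\ge\mathcal F(\mathbf s)\,e^{-KL(\psi^*+o(1))}. \tag{G.2}$$

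*Step 2: rounding a posterior sample.* By data processing, $\log(\mathcal F(\mathbf s)/\mathcal F([\mathbf s]))$ has mean at most $M\rho K/(8L^2)=o(KL)$. Its negative part has mean at most one. It is therefore $o(KL)$ w.h.p.

A posterior sample $\mathbf s'$ has the same joint law with the data as $\mathbf s$. So w.h.p.

$$[\mathbf s']\in\mathcal V,\qquad\mathcal F(\mathbf s')\le\mathcal F([\mathbf s'])\,e^{o(KL)}. \tag{G.3}$$

*Step 3: where the posterior lies.* Let $\theta=L^{-1/2}$. The Rényi divergence of order $1-\theta$ of $P$ from $P'$ is $-\theta^{-1}\log E_P(dP'/dP)^\theta$. Fix $\mathbf s$. For $\mathbf v\in\mathcal V$, let $B=\mathcal T\cap\operatorname{supp}\mathbf v$, and let $D(\mathbf s,\mathbf v)$ be this divergence for the laws of

$$\big(\mathbf\Phi_{1,\mathcal T},\,u(\mathbf\Phi_1^T\mathbf s+W)\big)\quad\text{and}\quad\big(\mathbf\Phi_{1,\mathcal T},\,u(\mathbf\Phi_1^T\mathbf v+W)\big).$$

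Split $\mathcal V$ into orbits under permutations of the coordinates outside $\mathcal T$. There are $e^{O(K\log L)}$ orbits, and $B$ and $D$ are constant on each. Let $\Pi$ be the law of a rounded draw from the prior. An orbit $\mathcal C$ has $\Pi(\mathcal C)\le(K/N)^{|B|}$. Put

$$\mathcal Z_{\mathcal C}=\sum_{\mathbf v\in\mathcal C}\Pi(\mathbf v)\mathcal F(\mathbf v)/\mathcal F(\mathbf s).$$

The messages depend on the matrix only through the columns in $\mathcal T$. Given these columns and the messages, the conditional mean of $\mathcal F(\mathbf v)$ factors over the rows and is the same for all $\mathbf v\in\mathcal C$. Conditional Jensen gives

$$E[\mathcal Z_{\mathcal C}^\theta\mid\mathbf s]\le e^{-\theta(|B|L+MD)}.$$

By Markov's inequality and a union bound, all orbits satisfy $\mathcal Z_{\mathcal C}\le\exp(-|B|L-MD+KL^{3/4})$, except with probability $\exp(O(K\log L)-KL^{1/4})\to0$.

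The vectors $\mathbf s'$ that obey (G.3) and round into $\mathcal C$ have posterior mass at most $e^{o(KL)}\mathcal Z_{\mathcal C}\mathcal F(\mathbf s)/\mathcal Z$. Using (G.2) and summing over orbits, w.h.p. $\mathbf v=[\mathbf s']$ satisfies

$$|B|/K+\mu D(\mathbf s,\mathbf v)\le\psi^*+o(1). \tag{G.4}$$

*Step 4: the overlap.* The empirical laws of the nonzero entries of $\mathbf s$ and $\mathbf v$ tend in probability to $\mathcal N(0,\gamma)$, together with second moments. Take any deterministic sequence of pairs with this convergence and with (G.4). Pass to a subsequence on which

$$K^{-1}\sum_{k\in B}\delta_{(s_k,v_k)}\to\nu.$$

The first marginal of $\nu$ has density at most one relative to $\mathcal N(0,\gamma)$. Let $b$ be the even part of this density. Then $|B|/K\to Eb(S)$. By Lemma A.2,

$$\big(\mathbf\Phi_1^T\mathbf s_B,\ \mathbf\Phi_1^T\mathbf v_B,\ \mathbf\Phi_1^T\mathbf s_{B^c},\ \mathbf\Phi_1^T\mathbf v_{B^c}\big)\Rightarrow(X_b,X',Y,Y').$$

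Here $(X_b,X')$, $Y$ and $Y'$ are independent and centered, and $Y$ has the law of $X-X_b$. The first three coordinates on the left are functions of $\mathbf\Phi_{1,\mathcal T}$. The channel $y\mapsto f(\cdot|y)$ is continuous in total variation, so the joint laws with the message also converge.

We use four properties of Rényi divergence [18]. It obeys data processing, it is nondecreasing in its order, it is jointly weakly lower semicontinuous on Polish spaces, and it tends to the Kullback–Leibler divergence as the order increases to one. With $f'(U|y)=Ef(U|y+Y')$ and $U=u(X_b+Y+W)$, they give

$$\liminf D\ge E\log\frac{f(U|X_b+Y)}{f'(U|X')}=I(b)+E\,D_{\rm KL}\big(f_b(\cdot|X_b)\,\|\,f'(\cdot|X')\big).$$

By (G.4), $b$ minimizes $\psi$ and the last term is zero. In particular a minimizer exists.

Given $(X_b,X')$, the densities of $X_b+Y+W$ and $X'+Y'+W$ thus agree on a set of positive measure. They are real analytic, so they coincide, and comparing means gives $X_b=X'$. Hence $\lambda\int(x-x')^2d\nu=E(X_b-X')^2=0$. Convergence of second moments now gives $\langle\mathbf s,\mathbf v\rangle/K\to E[S^2b(S)]$.

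If the minimizer is unique, then $\langle\mathbf s,\mathbf s'\rangle/K\to E[S^2b^*(S)]$ in probability, and in mean by uniform integrability. The minimum mean square error equals $E\|\mathbf s\|^2-E\langle\mathbf s,\mathbf s'\rangle$. This proves (4.2).

*Step 5: uniqueness.* Couple the thinnings for $b$ and $b'$ by one uniform mark per summand. Then $X_b=X_1+X_2$, $X_{b'}=X_1+X_3$ and $X_{b\wedge b'}=X_1$, where $X_1,X_2,X_3$ and the rest of $X$ are independent. With $U=u(Z)$, the chain rule and independence give

$$I(b\wedge b')-I(b')=I(X_3;U\mid X_1)\le I(X_3;U\mid X_1,X_2)=I(b)-I(b\vee b'). \tag{G.5}$$

Let $b$ and $b'$ be minimizers for $\mu<\mu'$. Compare $b$ with $b\wedge b'$ and $b'$ with $b\vee b'$. Dividing the two inequalities by $\mu$ and $\mu'$, adding, and using (G.5) gives

$$(1/\mu-1/\mu')\,E(b-b')_+(S)\le0.$$

So $b\le b'$ almost everywhere.

If one value of $\mu$ has two distinct minimizers $b,b'$, then $b\wedge b'$ and $b\vee b'$ are minimizers by (G.5). The open interval between $E(b\wedge b')(S)$ and $E(b\vee b')(S)$ is nonempty. By the monotonicity just proved, such intervals are disjoint for different $\mu$. There are therefore at most countably many such $\mu$. □
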